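# The Depth of Robust Inference and of Approximate Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust inference, a learner must predict the label of an input that an adversary has replaced by one of at most $\alpha$ corrupted versions. Known local algorithms refine their predictions over logarithmically many rounds. We show that, up to a doubly logarithmic factor, these rounds are needed even by algorithms that see the whole problem at once. For any fixed number of labels and any fixed precision, unbounded fan-in circuits of size $2^s$ need depth $\Theta(1+\log\alpha/\log s)$ to compute a near optimal hypothesis. This holds for every $s$ above a fixed polylogarithm of the domain size. Shallower circuits cannot improve on guessing by any constant, even when almost perfect accuracy is attainable.

The core of this result is that approximate maximum matching is not in $\mathrm{AC}^0$. We show that the best ratio within which polynomial-size circuits of depth $d$ approximate the matching number of an $n$-vertex bipartite graph is $n^{\Theta(1/d)}$. We also show that any polylogarithmic approximation takes time $\Omega(\log n/\log\log n)$ on a CRCW PRAM with polynomially many processors. All the bounds are unconditional. They rest on a new switching lemma, for restrictions in which every edge set to one touches a small hidden set of vertices.

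## 1. Introduction

Consider a filter that sorts messages into categories, and senders who reword their messages to have them misfiled. The designer can anticipate the rewordings and adjust the filter. The senders can then anticipate the adjusted filter, and so on. How many levels of this reasoning does a good filter require?

Feige et al. (2015, 2018) formalized such tasks as *robust inference*. An input is drawn from a known distribution, an adversary replaces it by one of at most $\alpha$ corrupted versions, and the learner predicts the original label. They characterized the optimal policies, through bipartite matching for two labels and through fractional independent sets in a hypergraph for more. They also gave local algorithms for near optimal inference. In the multiclass algorithm, the running time is governed by a number of rounds that grows logarithmically with $\alpha$.

One might suspect that these rounds are only the price of locality. Without an adversary, near optimal inference takes a single stage: sample from the posterior and report the most common label. Perhaps a few stages would also overcome an adversary, if each stage could search through all corruptions, sample from any posterior, and estimate any probability.

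In this paper we show that they would not, and we determine how many stages are needed. Each of these operations can be performed in constant depth by a circuit with AND and OR gates of unbounded fan-in. We therefore take the depth of such circuits as our measure. For size $2^s$ and fixed precision, we prove that the depth of robust inference is
$$\Theta\left(1+\frac{\log\alpha}{\log s}\right).$$
The upper bound holds for any number of labels. The lower bound holds already for two labels. It applies even if the learner need only beat guessing by a constant, on tasks whose optimal accuracy is almost one.

The lower bound comes from a theorem about graphs. Circuits of depth $d$ and size $2^{n^{c/d}}$ cannot distinguish bipartite graphs with a perfect matching from those whose largest matching has at most $n^{1-c/d}$ edges. Here $c>0$ is an absolute constant and $d\le c\log n/\log\log n$. Both the size and the gap are optimal up to the value of $c$. So even a very crude estimate of the matching number requires the same kind of tradeoff between size and depth as parity. Counting behaves quite differently: it is hard for constant depth when exact, but easy when approximate.

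Our bounds have two limitations. The circuits we consider can count large sets approximately but not exactly. Also, we do not determine the optimal dependence on the precision.

### Related work

The closest works are those of Feige et al. (2015, 2018), whose model we use. Bubeck et al. (2018) and Degwekar et al. (2019) construct tasks that have robust classifiers but no efficient ones. There the hardness comes from pseudorandom generators, hard decoding problems or hard target functions, and is present already against one fixed adversary. In our model, inference against any given adversary takes constant depth, so the hardness is due to the game itself.

Exact bipartite matching is hard for constant depth by a reduction from counting (Chandra et al., 1984). The bounds of Håstad (1986) and Beame and Håstad (1989) therefore apply to it. That reduction depends on a difference of a single edge. We know of no earlier result that excludes constant-factor approximation in $\mathrm{AC}^0$. Aiello et al. (1990) proved constant-depth lower bounds for other functions with a gap, arising from interactive proofs.

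Lower bounds for approximate matching are known in models that limit access to the graph. These include distributed algorithms (Kuhn et al., 2016), local computation algorithms (Behnezhad et al., 2023; see Cohen and Roghani, 2026, for a matching upper bound), and adjacency queries (Azarmehr et al., 2025). They do not bound depth, since one gate may read the entire input. Like those of Kuhn et al., our hard graphs hide a matching beneath edges at geometrically varying densities.

Our switching lemma is modeled on that of Håstad (1986), and is proved by an encoding in the manner of Razborov (1995). The use of minimality to decode a planted set comes from work on sunflowers and thresholds (Alweiss et al., 2021; Park and Pham, 2024). The new difficulty is that planting one edge forces us to add many others.

Our upper bounds use the peeling procedure of Parnas and Ron (2007) and multiplicative weights (Freund and Schapire, 1999). Simulating many rounds at once from samples is an idea from parallel and sublinear matching algorithms (Czumaj et al., 2018; Kapralov et al., 2020).

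## 2. The inference model

A *task* has a set $\mathcal X\subseteq[n]$ of uncorrupted inputs and a set $\mathcal Z=[n]$ of corrupted inputs, where $n\ge4$. It also has a target function $f:\mathcal X\to[k]$, with $k\le n$, and a nonempty set $\rho(x)\subseteq\mathcal Z$ of corruptions for each $x$. We assume that $|\rho(x)|\le\alpha$ and $|\rho^{-1}(z)|\le\beta$. The input distribution $D$ is uniform on $\mathcal X$. Other rational distributions can be represented by repeating inputs, which does not change $\alpha$.

A hypothesis $h$ assigns a distribution $h(z)$ over labels to each $z$. Its accuracy is
$$E_{x\sim D}\Big[\min_{z\in\rho(x)}h(z)(f(x))\Big],$$
and its error is one minus its accuracy. The largest possible accuracy is $accuracy^*$. A hypothesis is *$\delta$-optimal* if its accuracy is at least $accuracy^*-\delta$.

A *circuit* has AND and OR gates of unbounded fan-in, free negations, and access to random bits. Its size counts gates and outputs, and its depth is at least one. It must succeed with probability at least $2/3$ on every admissible input. An inference circuit receives the tables of $\mathcal X$, $f$ and $\rho$. For each $z$ it outputs a list of labels, and $h(z)$ is the distribution of a uniform entry of this list. Logarithms are to base two.

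The following facts are standard.

**Proposition 1** *Let $0<\xi<1$, and consider a table of $N$ nonnegative numbers of $B$ bits each. The following can be computed in constant depth and size $\mathrm{poly}(N,2^B,2^{1/\xi})$:*

1. *any bit that can be determined by adaptively reading at most $B$ bits;*
2. *the maximum and minimum entries, and the sum of the entries within a factor $1\pm\xi$;*
3. *a random index with probability proportional to its entry, up to total variation distance $\xi$, provided that some entry is positive.*

*Only the third item uses randomness.*

It helps to think of $\log n$ as the dimension of the inputs. Size $2^{\mathrm{polylog}\,n}$ then suffices to tabulate any procedure that queries $f$ and $\rho$ and runs in time polynomial in the dimension. Each nested level of exhaustive search, approximate counting or posterior sampling adds a constant to the depth.

## 3. Lower bounds on depth

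### 3.1. Informal overview

We use random restrictions. A restriction sets some potential edges to one, sets some to zero, and leaves the rest undecided, as *stars*. Each restriction should remove one level of the circuit. At the end, the ones should have a small vertex cover, while the stars should still contain a perfect matching.

Restrictions that treat the edges independently cannot do this. To simplify an arbitrary DNF, they must produce more ones than stars. If the stars contain a perfect matching, then so do the ones.

We therefore allow ones only on edges that touch a small random set of vertices. This complicates the usual encoding proof, in which a star is changed to a one and a decoder has to locate the change. To make the change, we must add an endpoint of the edge to the random set. Many other edges then appear, and they may satisfy terms that mislead the decoder.

The remedy is to add *both* endpoints, although one would suffice. The decoder then looks only at edges with both endpoints in the set. Any such edge, other than the planted one, already had an endpoint in the set. It was therefore present before the change.

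### 3.2. A switching lemma for planted vertex covers

Fix a simple graph $(V,E)$, with one Boolean variable for each edge. A *layered restriction* with parameters $t,p,q$ is drawn as follows. All choices are independent.

1. For each of $m=3t^2$ *layers* $j$, draw $C_j\subseteq V$ and $A_j\subseteq E$, including each element with probability $p$.
2. Call an edge *present in layer $j$* if it lies in $A_j$ and has an endpoint in $C_j$. Let $G$ be the set of edges present in some layer.
3. Draw $Q\subseteq E$, including each edge with probability $q$.
4. Set the edges of $G$ to one, leave those of $Q\setminus G$ as stars, and set the others to zero.

Note that $\bigcup_jC_j$ is a vertex cover of $G$.

Fix a DNF $F$ of width at most $t$, with its terms in a fixed order. Each term consists of literals on distinct edges, which we call its positive and negative edges.

Let $\pi$ be a partial assignment to edges outside $G$. A term is *compatible* with $(G,\pi)$ if $\pi$ falsifies none of its literals and none of its negative edges lies in $G$. The *residual* of a term over $(G,\pi)$ is the set of its positive edges that are neither in $G$ nor assigned by $\pi$. A *minimal residual* is a set that is minimal under inclusion among the residuals of compatible terms.

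A *trace* for $G$ is a sequence of $r\le t$ steps $(B_i,N_i,\pi_i)$ with the following properties, where $\pi_{<i}$ denotes the union of $\pi_1,\dots,\pi_{i-1}$.

- **(T1)** $B_i$ is a minimal residual over $(G,\pi_{<i})$. We write $T_i$ for the first compatible term with this residual.
- **(T2)** $N_i$ is a set of negative edges of $T_i$ not assigned by $\pi_{<i}$. The set $B_i\cup N_i$ is nonempty, and $\pi_i$ is an assignment to it.
- **(T3)** No edge of $B_i$ occurs in $T_1,\dots,T_{i-1}$.

The *length* of the trace is $\sum_i|B_i\cup N_i|$. The sets $B_i\cup N_i$ are pairwise disjoint, and the definition does not involve $Q$.

**Lemma 2** *If $p\le 1/(4t^3)$ and $L\le2t$, then the expected number of traces of length $L$ is at most $2(100t^2/p^3)^L$.*

**Proof [Proof sketch:]** We plant each edge of $\bigcup_iB_i$, with both its endpoints, in a separate layer that the terms $T_i$ do not need. With probability at least one half, this creates none of their unassigned negative edges. Minimality then lets a decoder recover $T_1,T_2,\dots$ in order, given one of $100t^2$ symbols for each edge of the trace. Planting lowers the probability of a configuration by a factor of at most $p^{-3L}$. The full proof is in Appendix A. ■

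**Lemma 3** *Let $p\le1/(4t^3)$ and $q\le p^3/(800t^2)$. With probability at least $1-2^{-t}$, the restriction of $F$ has a decision tree of depth less than $t$.*

**Proof** We construct the tree. Let $\pi$ be the answers obtained so far. The terms not yet falsified are exactly the compatible terms whose residual lies in $Q$. If there is none, output zero. Otherwise, take the first of these terms whose residual has the smallest size. If it has no unassigned star, then it is satisfied, and we output one. If it has, query all its unassigned stars and continue.

Suppose that some path makes at least $t$ queries. Cut it at the end of the step containing the $t$-th query. Let $B_i$ and $N_i$ be the positive and negative edges queried in step $i$, and let $\pi_i$ be the answers.

This sequence is a trace. A compatible term whose residual is contained in $B_i$ is not yet falsified, so our choice of term gives (T1). Property (T2) is immediate. Property (T3) holds because all stars of earlier terms have been assigned.

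The trace has length between $t$ and $2t-1$, and all its edges lie in $Q$. Since $Q$ is independent of $G$, Lemma 2 bounds the probability that such a trace exists by
$$\sum_{L=t}^{2t-1}2\left(\frac{100t^2q}{p^3}\right)^L\le\sum_{L\ge t}2\cdot8^{-L}\le2^{-t}.\qquad■$$

### 3.3. Approximate matching

**Theorem 4** *There is a constant $c>0$ such that the following holds for all $a\ge2$, $b\ge2$ and $s\ge\log a$. Suppose that a circuit of depth $d$ and size $2^s$ receives the adjacency matrix of a bipartite graph with $a$ vertices on each side. Suppose that it accepts graphs with a perfect matching, and rejects graphs with a vertex cover of size at most $a/b$. Then*
$$d\ge\frac{c\log a}{\log(sb)}.$$

**Proof [Proof sketch:]** After $d$ layered restrictions, the circuit becomes a shallow decision tree and the ones have a small vertex cover. The stars have density $(sb)^{-O(d)}$. If $d$ is too small, a sparse random subset of the stars contains a perfect matching. The tree is unlikely to notice when that subset is added. The full proof is in Appendix A. ■

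Stockmeyer and Vishkin (1984) showed that a CRCW PRAM with $P$ processors and time $T$ can be simulated by circuits of depth $O(T)$ and size polynomial in $P$, $T$ and the input length. Theorem 4 therefore gives the following.

**Corollary 5** *A randomized CRCW PRAM with $2^{\mathrm{polylog}\,n}$ processors needs time $\Omega(\log n/\log\log n)$ to approximate the size of a maximum matching, or of a minimum vertex cover, within a polylogarithmic factor in $n$-vertex bipartite graphs.*

The same time bound holds for approximating earth mover's distance within any fixed factor below three. Put distance $1$ on edges, $3$ on other pairs from opposite sides, and $2$ within each side. The distance between the uniform distributions on the two sides is $1$ in the first case of Theorem 4, and at least $3-2/b$ in the second.

### 3.4. From matching to robust inference

**Theorem 6** *Fix $k\ge2$ and $\epsilon>0$. Let $b\ge2$, $n\ge2k\alpha^2$ and $s\ge\log n$. Suppose that a circuit of depth $d$ and size $2^s$ outputs a hypothesis of accuracy at least $1/k+\epsilon$ on every $k$-label task with $|\rho(x)|\le\alpha$, $|\rho^{-1}(z)|\le k$ and $accuracy^*\ge1-1/b$. Then $d=\Omega(\log\alpha/\log(sb))$.*

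**Proof** Let $\ell=\lceil\log k\rceil$ and $a=\lfloor\alpha^{1/\ell}\rfloor$. We may assume that $a\ge2$. Let $H$ be a bipartite graph with sides $V_0$ and $V_1$ of size $a$.

For each pair $(u,v)\in V_0\times V_1$, create two symbols $z_{uv}$ and $z'_{uv}$. The vertex $u$ may be corrupted to $z_{uv}$. The vertex $v$ may be corrupted to $z_{uv}$ if $uv$ is an edge, and to $z'_{uv}$ otherwise.

Identify the labels with $k$ distinct strings in $\{0,1\}^\ell$. The inputs of label $y$ are the tuples in $V_{y_1}\times\dots\times V_{y_\ell}$, and the adversary corrupts every coordinate. Each input has $a^\ell\le\alpha$ corruptions. Each corrupted input has at most one preimage of each label. Both domains have size at most $2k\alpha^2$, and the tables of the task can be computed from $H$ in constant depth.

If $H$ has a perfect matching, the adversary can send each coordinate to the symbol of its matching edge. The result is independent of the label, so every hypothesis has accuracy at most $1/k$.

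Suppose instead that $H$ has a vertex cover of size at most $a/(b\ell)$. Call an input *clean* if none of its coordinates lies in the cover. A random input is clean with probability at least $1-1/b$. Two clean inputs with different labels lie on opposite sides in some coordinate, and those two vertices are not adjacent. The two inputs thus have no common corruption. Hence one hypothesis is always correct on clean inputs, and $accuracy^*\ge1-1/b$.

We run the given circuit on this task and estimate the accuracy of its output within $\epsilon/3$. This requires approximate label frequencies, a minimum over $\rho(x)$, and an approximate average over $x$. By Proposition 1, the total depth is $d+O(1)$ and the total size is $2^{O(s)}$. The estimate distinguishes the two cases, so Theorem 4 applies. ■

## 4. Circuits of optimal depth

We now show that the lower bounds are tight. We treat large approximation ratios first, and then near optimal inference.

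### 4.1. Coarse approximation

The following is the procedure of Parnas and Ron (2007), with widely spaced thresholds.

**Proposition 7** *For $1\le r\le\log n$, there are circuits of polynomial size and depth $O(r)$ that approximate the matching number of an $n$-vertex bipartite graph within a factor $O(rn^{1/r})$. There are also such circuits that output a hypothesis with error at most $4rn^{1/r}(1-accuracy^*)$.*

**Proof** Consider a graph with at most $n$ vertices, and let $\nu$ be the value of its minimum fractional vertex cover. Let $\theta_i=n^{i/r}$. For $i=r-1,\dots,1$, delete all vertices of current degree at least $2\theta_i$, and none of degree below $\theta_i$. Approximate counting suffices for this. For $i=0$, delete all vertices of positive degree.

Before step $i$ all degrees are at most $2\theta_{i+1}$, so at most $2\theta_{i+1}\nu$ edges remain. The step therefore deletes at most $4n^{1/r}\nu$ vertices. The deleted vertices form a vertex cover of size between $\nu$ and $4rn^{1/r}\nu$. In a bipartite graph $\nu$ is the matching number, so an approximate count of this cover proves the first claim.

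For the second claim, join two inputs if they have different labels and a common corruption. The errors of an optimal hypothesis on the individual inputs form a fractional vertex cover. Hence $\nu\le|\mathcal X|(1-accuracy^*)$. Given $z$, predict the common label of its undeleted preimages, if there are any. This errs only on deleted inputs. ■

### 4.2. Near optimal inference

We use multiplicative weights, with an update chosen so that many rounds can be simulated from few samples. Let $\eta\le1/8$ be a power of two, and let $M=1/\eta^2$.

Let $P_j(z|x)$ be an adversary policy that is positive on $\rho(x)$. Its posterior given $z$ is proportional to $D(x)P_j(z|x)$. Let $h_j(z)$ be the distribution of the most frequent label among $M$ independent posterior samples, with ties broken in a fixed order. Define
$$g_j(x,z)=h_j(z)(f(x)),\qquad \bar g_j(x)=\sum_zP_j(z|x)\,g_j(x,z),$$
$$P_{j+1}(z|x)=P_j(z|x)\big(1+\eta(\bar g_j(x)-g_j(x,z))\big).\tag{1}$$
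Then $P_{j+1}(\cdot|x)$ is a distribution, with no normalization needed. We ignore those $z$ that have no preimage.

A *level-$j$ sample* is a sample from $P_j(\cdot|x)$ for a given $x$, or from the posterior of $P_j$ for a given $z$.

**Lemma 8** *A level-$j$ sample can be generated exactly, using at most $(16M)^j$ level-$0$ samples in expectation.*

**Proof** To generate a level-$(j+1)$ sample, repeat the following trial until it accepts. Draw the corresponding level-$j$ sample, obtaining a pair $(x,z)$. Draw $z'\sim P_j(\cdot|x)$, $y\sim h_j(z)$ and $y'\sim h_j(z')$. Accept with probability
$$\tfrac12\big(1+\eta(I[y'=f(x)]-I[y=f(x)])\big).$$
Given $(x,z)$, the trial accepts with probability $P_{j+1}(z|x)/(2P_j(z|x))\ge1/4$. The accepted sample therefore has the right distribution, whether $x$ or $z$ was given.

A trial uses $2M+2$ level-$j$ samples. The expected number used is thus at most $4(2M+2)\le16M$, and the lemma follows by induction. ■

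**Algorithm PHASES:**

1. Parameters: $\eta$, a phase length $\tau$, a multiple $T$ of $\tau$, and a sample size $R$.
2. Initialize $w(x,z)=1$ for $z\in\rho(x)$, and $w(x,z)=0$ otherwise.
3. Repeat $T/\tau$ times:

   (a) Let $P_0(\cdot|x)$ be proportional to $w(x,\cdot)$. This defines $P_j$, $h_j$, $g_j$ and $\bar g_j$ through (1).

   (b) For all $j<\tau$ and all $z$ in parallel, use Lemma 8 to draw a list of $R$ labels from $h_j(z)$. Its frequencies estimate the values $g_j(x,z)$. Estimate each $\bar g_j(x)$ from $R$ samples as well.

   (c) Multiply $w(x,z)$ by $\prod_{j<\tau}\big(1+\eta(\bar g_j(x)-g_j(x,z))\big)$, using the estimates in place of the true values.

4. For each $z$, output the concatenation of its $T$ lists.

**Theorem 9** *There is a constant $C$ such that the following holds for $0<\delta<1$ and $s\ge(\delta^{-1}\log n)^C$. For any $k$ and $\beta$, a $\delta$-optimal hypothesis can be computed by a circuit of size $2^s$ and depth*
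$$O\left(1+\frac{\log(2/\delta)}{\delta^2}\cdot\frac{\log\alpha}{\log s}\right).$$

**Proof [Proof sketch:]** The usual regret bound shows that $O(\delta^{-2}\log\alpha)$ rounds suffice. We take $\tau=\Theta(\log s/\log(2/\delta))$. After truncation, each estimate then reads only a small power of $s$ bits, so a whole phase has constant depth. The full proof is in Appendix A. ■

### 4.3. Optimality

**Theorem 10**

1. *Fix $k\ge2$ and $0<\delta<1-1/k$. Let $n\ge2k\alpha^2$ and $s\ge(\delta^{-1}\log n)^C$. The least depth of a circuit of size $2^s$ that computes $\delta$-optimal hypotheses is $\Theta(1+\log\alpha/\log s)$.*
2. *Fix a sufficiently large polynomial bound on the size. There are constants $d_0$ and $c_0>0$ such that, for $d_0\le d\le c_0\log n/\log\log n$, the best approximation ratio for the bipartite matching number in depth $d$ is $n^{\Theta(1/d)}$. For fixed $k\ge2$, the same holds for the ratio between the error of the output hypothesis and the optimal error.*

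**Proof** For the first part, the upper bound is Theorem 9. For the lower bound, choose constants $b$ and $\epsilon$ with $1-1/b-\delta\ge1/k+\epsilon$, and apply Theorem 6.

For the second part, apply Proposition 7 with $r=\Theta(d)$. In this range $r\le n^{O(1/r)}$, which gives the upper bounds. For the lower bounds, take $s=O(\log n)$. Theorem 4, and Theorem 6 with $\alpha=\lfloor\sqrt{n/2k}\rfloor$, both force $sb\ge n^{\Omega(1/d)}$. Here we use that a circuit with error ratio $b/4$ has accuracy at least $3/4$ on the tasks of Theorem 6. When $c_0$ is small enough, it follows that $b\ge n^{\Omega(1/d)}$. ■

For example, suppose that inputs have dimension $N=\log n$ and that the adversary has $2^{\Omega(N)}$ choices. Consider a learner built from polynomial-time procedures that query $f$ and $\rho$, together with ideal subroutines for search, approximate counting and posterior sampling. In the worst case, it must nest these subroutines $\Omega(N/\log N)$ levels deep to gain any constant advantage over guessing.

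## References

W. Aiello, S. Goldwasser, and J. Håstad. On the power of interaction. *Combinatorica*, 10(1), 1990.

M. Ajtai. Approximate counting with uniform constant-depth circuits. In *Advances in Computational Complexity Theory*, 1993.

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

A. Azarmehr, S. Behnezhad, M. Roghani, and A. Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. arXiv:2510.16351, 2025.

P. Beame and J. Håstad. Optimal bounds for decision problems on the CRCW PRAM. *J. ACM*, 36(3), 1989.

S. Behnezhad, M. Roghani, and A. Rubinstein. Local computation algorithms for maximum matching: New lower bounds. In *FOCS*, 2023.

S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn. Adversarial examples from cryptographic pseudo-random generators. arXiv:1811.06418, 2018.

A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 13(2), 1984.

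E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.

A. Czumaj, J. Łącki, A. Mądry, S. Mitrović, K. Onak, and P. Sankowski. Round compression for parallel matching algorithms. In *STOC*, 2018.

A. Degwekar, P. Nakkiran, and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. In *COLT*, 2019.

P. Erdős and A. Rényi. On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8, 1964.

U. Feige, Y. Mansour, and R. E. Schapire. Learning and inference in the presence of corrupted inputs. In *COLT*, 2015.

U. Feige, Y. Mansour, and R. E. Schapire. Robust inference for multiclass classification. In *ALT*, 2018.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

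M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*, 2020.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *J. ACM*, 63(2), 2016.

J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.*, 37, 2024.

M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science*, 381, 2007.

A. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.

L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 14(4), 1985.

L. Stockmeyer and U. Vishkin. Simulation of parallel random access machines by circuits. *SIAM J. Comput.*, 13(2), 1984.

## Appendix A. Missing proofs

**Proof [Proof of Proposition 1]** A decision tree of depth $B$ is a DNF with at most $2^B$ terms, which gives the first item. The maximum and minimum are found by comparing all pairs of entries.

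For sums we use approximate counting (Stockmeyer, 1985; Ajtai, 1993). Deterministic circuits of constant depth and polynomial size estimate the number of ones among $N'$ bits within a factor $1\pm1/\log N'$. Padding with zeros gives a factor $1\pm\xi/4$ in size $\mathrm{poly}(N',2^{1/\xi})$.

If the maximum is zero, so is the sum. Otherwise divide each entry by the maximum, round down to a multiple of $\xi/(4N)$, and write that multiple in unary. Rounding loses at most a $\xi/4$ fraction of the sum. An approximate count of the ones now gives the second item.

For the third item, examine $\mathrm{poly}(N,1/\xi)$ random positions of the unary table. Return the index of the entry containing the first one found. An $\Omega(1/N)$ fraction of the positions hold ones, so the probability of finding none can be made less than $\xi/2$. ■

**Proof [Proof of Lemma 2]** Let $W=(C_j,A_j)_{j\le m}$ denote the configuration of the layers. Consider a trace of length $L$ for its graph $G$.

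*Planting.* For each positive edge of $T_1,\dots,T_r$ that lies in $G$, mark the first layer in which it is present. At most $t^2$ layers are marked, so at least $2t$ are not. By a fixed rule, assign distinct unmarked layers $j(e)$ to the edges $e\in\bigcup_iB_i$. Let $J_i=\{j(e):e\in B_i\}$ and $J=\bigcup_iJ_i$.

Form $W'=(C'_j,A'_j)_{j\le m}$ by adding each such edge $e$ to $A_{j(e)}$, and both its endpoints to $C_{j(e)}$. Let $G'$ be the graph of $W'$. Let $G^-$ be the set of edges present in layers outside $J$, which is the same for $W$ and $W'$. Then
$$G^-\subseteq G\subseteq G'.$$
By the marking, the residual of $T_i$ over $(G^-,\pi_{<i})$ is still $B_i$.

Call the trace *safe* if, for every $i$, each negative edge of $T_i$ that is not assigned by $\pi_{<i}$ lies outside $G'$.

*Half of the traces are safe in expectation.* Condition on all the sets $C_j$, and on which edges touching $C_j$ belong to $A_j$. This determines the edges present in each layer, and hence the traces and their assigned layers. Each edge not touching $C_j$ still belongs to $A_j$ with probability $p$.

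Fix a trace, and let $e$ be a negative edge of $T_i$ not assigned by $\pi_{<i}$. This edge is not planted. Indeed, the earlier sets $B_{i'}$ are assigned by $\pi_{<i}$, the set $B_i$ consists of positive edges of $T_i$, and the later sets avoid $T_i$ by (T3). Also $e\notin G$, by compatibility.

So $e\in G'$ is possible only if, for some $j\in J$, the edge $e$ belongs to $A_j$ and does not touch $C_j$. There are at most $t^2$ choices of $e$ and $2t$ choices of $j$. The trace is therefore unsafe with conditional probability at most $2t^3p\le1/2$. Hence the expected number of traces of length $L$ is at most twice the expected number of safe ones.

*Encoding.* We encode $W$ and a safe trace by $W'$ and a string of $L$ symbols. There is one symbol for each edge of the trace, listed by steps and, within a step, in a fixed order of $E$. The symbol records the value assigned to the edge, and whether the edge is the last of its step. In addition:

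- For $e\in B_i$, it records $j(e)$, and which of the three planted elements were already in their sets.
- For $e\in N_i$, it records the position of $e$ in $T_i$.

The number of possible symbols is at most $4(8m+t)\le100t^2$.

*Decoding.* The string determines the sets $J_i$. Together with $W'$, it determines $G'$ and $G^-$. Suppose that $\pi_{<i}$ has been recovered. Call a term a *candidate* if the following hold.

1. None of its literals is falsified by $\pi_{<i}$.
2. Its negative edges not assigned by $\pi_{<i}$ lie outside $G'$.
3. Its residual over $(G^-,\pi_{<i})$ can be put in bijection with $J_i$, so that the edge paired with $j$ lies in $A'_j$ and has *both* endpoints in $C'_j$.

The decoder can test these conditions. The term $T_i$ is a candidate, because the trace is safe.

We claim that every candidate $T$ is compatible with $(G,\pi_{<i})$ and has residual $B_i$ over it. Compatibility follows from conditions 1 and 2, since $G\subseteq G'$ and $\pi_{<i}$ assigns no edge of $G$.

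Now let $B$ be the residual of $T$ over $(G,\pi_{<i})$, and let $e'\in B$. Then $e'$ also lies in the residual over $(G^-,\pi_{<i})$. It is therefore paired with a layer $j=j(e)$ for some $e\in B_i$. Suppose that $e'\ne e$. Since $e$ is the only edge planted in this layer, we have $e'\in A_j$. Since the graph is simple, some endpoint of $e'$ is not an endpoint of $e$. That endpoint lies in $C'_j$, and hence in $C_j$. So $e'\in G$, contradicting $e'\in B$.

Thus $B\subseteq B_i$. By the minimality in (T1) we have $B=B_i$, which proves the claim.

Since $T_i$ is the first compatible term with residual $B_i$, it is the first candidate. The decoder thus finds $T_i$, and obtains $B_i$ as its residual over $(G^-,\pi_{<i})$. It then reads $N_i$ and $\pi_i$ from the string. After the last step, it undoes the planting and recovers $W$. The encoding is therefore injective.

*Counting.* The configuration $W'$ is obtained from $W$ by adding at most $3L$ elements, so $\Pr[W]\le p^{-3L}\Pr[W']$. The expected number of safe traces of length $L$ is
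$$\sum_{(W,\ \text{safe trace})}\Pr[W]\ \le\ p^{-3L}(100t^2)^L\sum_{W'}\Pr[W']\ =\ (100t^2/p^3)^L.\qquad■$$

**Proof [Proof of Theorem 4]** Set
$$t=\lceil s\rceil+7,\qquad p=\frac1{600\,b\,d\,t^3},\qquad q=\frac{p^3}{800t^2}.$$
Start with the edges of the complete bipartite graph. Apply $d$ independent layered restrictions, each to the stars left by its predecessors. We may draw all the sets $A_j$ and $Q$ in advance on the complete bipartite graph, and intersect them with the current stars.

Let $H_0$ consist of all edges set to one. Draw a set $S$ that contains each edge independently with probability $1/(100t)$. Let $H_1$ be $H_0$ together with the final stars that lie in $S$.

*The circuit rarely distinguishes $H_0$ from $H_1$.* Fix its random bits. Suppose that after $i$ restrictions every gate of depth at most $i$ has a decision tree of depth less than $t$. This holds for $i=0$, when these gates are the inputs. Each gate of depth $i+1$, or its negation, is then a DNF of width at most $t$ in the remaining stars. Lemma 3 applies to it.

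By a union bound over the gates, the output has a decision tree of depth less than $t$, except with probability $2^{s-t}<0.01$. The graph $H_0$ follows the all-zero path of this tree. The set $S$ meets that path with probability at most $0.01$. After averaging over the random bits, the acceptance probabilities on $H_0$ and $H_1$ differ by at most $0.02$.

*The graph $H_0$ has a small vertex cover.* It is covered by the union of all the sets $C_j$. This union has expected size at most $d\cdot3t^2\cdot p\cdot2a\le a/(100b)$. By Markov's inequality, its size is at most $a/b$ with probability at least $0.99$.

*The graph $H_1$ has a perfect matching.* It contains every edge that lies in $S$, in all $d$ sets $Q$, and in none of the sets $A_j$. These events are independent for different edges. Since $(1-p)^{3t^2}\ge1/2$, each has probability at least
$$\lambda=\frac{(q/2)^d}{100t}.$$
If $d\le s$, then $\lambda\ge(sb)^{-C_1d}$ for every sufficiently large absolute constant $C_1$.

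Suppose that $d<\log a/(2C_1\log(sb))$. Then $d\le s$, so $\lambda\ge a^{-1/2}$. Also $a>2^{2C_1}$. A random bipartite graph with $a$ vertices on each side and edge probability at least $a^{-1/2}$ has a perfect matching with probability tending to one (Erdős and Rényi, 1964). For $C_1$ large enough, this probability is at least $0.99$.

The circuit then accepts $H_1$ with probability at least $0.99\cdot\frac23=0.66$. It accepts $H_0$ with probability at most $0.34$. This is a contradiction, so the theorem holds with $c=1/(2C_1)$. ■

**Proof [Proof of Theorem 9]** Let $\eta$ be the largest power of two not exceeding $\delta/8$. Let $T$ be the least positive multiple of $\tau$ with $T\ge\eta^{-2}\ln\alpha$. We choose $\tau$ and $R$ below.

*Accuracy.* Suppose that all estimates in Step 3(b) are within $\eta^2$ of their true values. Number the rounds of all phases consecutively, $i=1,\dots,T$, and write $g_i,\bar g_i$ for the true values in round $i$.

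The empirical label distribution of $M$ posterior samples has expected Euclidean distance at most $M^{-1/2}=\eta$ from the true one. So the most frequent label has expected posterior probability within $2\eta$ of the maximum. The best response to any adversary policy is correct with probability at least $accuracy^*$. Therefore
$$E_{x\sim D}[\bar g_i(x)]\ge accuracy^*-2\eta.\tag{2}$$

Each estimated factor in Step 3(c) differs from the true factor by at most $2\eta^3$. Both are at least $1/2$, so their logarithms differ by at most $4\eta^3$. After normalization, the policy given by the new weights is at least $e^{-8\tau\eta^3}P_\tau$ at every point.

Fix $x$ and $z\in\rho(x)$, and put $u_i=\bar g_i(x)-g_i(x,z)$. The probability of $z$ given $x$ is at least $1/\alpha$ initially and at most one at the end. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain
$$0\ \ge\ -\ln\alpha+\eta\sum_{i=1}^Tu_i-T\eta^2-8T\eta^3.$$
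Hence $\frac1T\sum_iu_i\le3\eta$. Given $z$, the output hypothesis therefore predicts $f(x)$ with probability at least
$$\frac1T\sum_ig_i(x,z)-\eta^2\ \ge\ \frac1T\sum_i\bar g_i(x)-4\eta.$$
The right side does not depend on $z$. By (2), the accuracy is at least $accuracy^*-6\eta\ge accuracy^*-\delta$.

*Implementation.* Let $K=(16M)^\tau$. Each sample needed in Step 3(b) uses at most $M+1$ samples of some level $j<\tau$. By Lemma 8, it uses at most $K$ level-$0$ samples in expectation. We abort it, and return a default value, if it requests more than $4K/\eta^2$ of them. This changes its distribution by at most $\eta^2/4$ in total variation.

At the start of a phase, we use Proposition 1 to approximate the sums $\sum_zw(x,z)$, and hence the values $P_0(z|x)$. We then use it to prepare independent level-$0$ samples for each $x$ and each $z$, with total variation error at most $\eta^4/(16K)$ per sample. This adds at most $\eta^2/4$ to the error of each truncated run.

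There are at most $2Tn^2$ frequencies to estimate in all. Take $R=O(\eta^{-4}\log(nT))$. By Hoeffding's inequality, with probability at least $2/3$ all of them are within $\eta^2/2$ of their means, and hence within $\eta^2$ of their true values.

Each estimate adaptively reads $\mathrm{poly}(K,\log n)$ bits from the prepared samples, the table of $f$, and the random bits. Each weight is a product of at most $T$ rationals with denominator $R/\eta$, so it also has $\mathrm{poly}(K,\log n)$ bits. By Proposition 1, a phase has constant depth, and the entire circuit has size at most $2^{(K\log n)^{C_2}}$ for an absolute constant $C_2$.

Let $\tau$ be the largest integer with $(16M)^\tau\le s^{1/(2C_2)}$. If $C$ is large enough, the assumption $s\ge(\delta^{-1}\log n)^C$ gives $\tau\ge1$ and $\log n\le s^{1/(2C_2)}$. The size is then at most $2^s$, and $\tau=\Omega(\log s/\log(2/\delta))$. The depth is
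$$O(T/\tau)=O\left(1+\frac{\ln\alpha}{\eta^2\tau}\right),$$
which is the stated bound. ■
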